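\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{note}[theorem]{Note}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Good clusterings can be found without sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How hard is it to find a good clustering when there is one? Daniely, Linial
and Saks consider partitions of a metric space in which each part holds at
least an $\alpha$ fraction of the points, and each point is, on average,
$\gamma$ times closer to its own part than to any other. They proved, by
random sampling, that for fixed $\alpha>0$ and $\gamma>1$ all such partitions
can be listed in polynomial time.

We give a short proof that uses only the triangle inequality and
Cauchy--Schwarz. A single estimate shows that any two clusters are linearly
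separated with a constant margin, and the perceptron argument then describes
a separator by a constant number of points. The resulting algorithm is
deterministic.
\end{abstract}

\section{Introduction}

To \emph{cluster} a data set is to divide it into groups of similar objects.
Most objective functions proposed for this task are $NP$-hard to optimize.
Daniely, Linial and Saks \cite{DLS} argue that this says little about the
inputs of real interest, namely those that have a good clustering. They define
what a good clustering of a metric space is, and their main theorem
\cite[Theorem 1.1]{DLS} states that all good clusterings can be found
efficiently. The purpose of this paper is to give a simpler proof of that
theorem. Earlier work, including the sources of the ideas that we borrow, is
discussed in Section~\ref{sec:conclusion}.

\subsection{The Framework and the Theorem}

Let $(X,d)$ be a metric space with $n$ points, and let $P$ be a probability
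distribution on $X$. The average distance from a point $x$ to a nonempty set
$A\subseteq X$ is
\[
\Delta(x,A)=\frac{1}{P(A)}\sum_{z\in A}P(z)\,d(x,z).
\]
Let $\alpha>0$ and $\gamma>1$. Following \cite{DLS}, we call a partition
$\{C_1,\ldots,C_k\}$ of $X$ an \textbf{$(\alpha,\gamma)$-clustering} if every
part has $P(C_i)\ge\alpha$ and
\[
\Delta(x,C_j)\ge\gamma\cdot\Delta(x,C_i)
\qquad\text{whenever } x\in C_i \text{ and } j\ne i .
\]
The number of parts is not prescribed, but clearly $k\le 1/\alpha$. We adopt
two conventions.
\begin{itemize}
\item The basic case is that of uniform $P$, but any given $P$ is allowed.
Points of probability zero are ignored in \cite{DLS}, so we assume that there
are none.
\item Running time counts arithmetic operations and comparisons. When the data
and parameters are rational, every number that we compute has polynomial bit
length.
\end{itemize}

\begin{theorem}\label{thm:main}
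Fix $\alpha>0$ and $\gamma>1$. All the $(\alpha,\gamma)$-clusterings of a
given $n$-point metric space can be listed by a deterministic algorithm in
time $\mathrm{poly}(n)$.
\end{theorem}

This is Theorem 1.1 of \cite{DLS}, strengthened by the word ``deterministic''.

\subsection{An overview}

The proof in \cite{DLS} draws $O(\log n)$ random points, tries all partitions
of this sample, and sends every point to the part that is closest on average.
Its analysis has four steps: upper and lower estimates on individual distances
(Lemma 2.2 there), three applications of Hoeffding's inequality to control a
ratio of empirical averages (Lemma 2.3), a bound on the misclassified mass
(Corollary 2.4), and a perturbation argument for approximate clusterings
(Proposition 2.8). In a finite space a union bound can replace the last two
steps, but the distance estimates and the concentration argument remain.

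Our proof has none of these steps. We represent each point $x$ by the function
$d(x,\cdot)$ and look at \emph{differences} of two such functions, divided by
the distance between the two points. These quotients are bounded by $1$,
whatever distance scales occur in $X$. Lemma~\ref{lem:margin} shows that the
quotients that join two given clusters all correlate with one vector.
Lemma~\ref{lem:short} deduces that a sum of a constant number of them
separates the two clusters. The algorithm tries all such sums.

\section{Separating Clusters by Few Points}\label{sec:proof}

Throughout, let
\[
\theta=\frac{\gamma-1}{\gamma+1},\qquad
T=\left\lfloor\frac{1}{2\alpha\theta^2}\right\rfloor .
\]
We equip $\mathbb R^X$ with the inner product
$\ip fg=\sum_z P(z)f(z)g(z)$ and the corresponding norm. For distinct
$x,y\in X$ put
\[
d_x=d(x,\cdot),\qquad v_{xy}=\frac{d_x-d_y}{d(x,y)} .
\]
By the triangle inequality $|v_{xy}(z)|\le1$ for every $z$, so
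$\|v_{xy}\|\le 1$.

In the next two lemmas, $A$ and $B$ are distinct parts of an
$(\alpha,\gamma)$-clustering, and $u=\mathbf 1_B/P(B)-\mathbf 1_A/P(A)$. Thus
\[
\ip{u}{d_x}=\Delta(x,B)-\Delta(x,A),\qquad
\|u\|^2=\frac1{P(A)}+\frac1{P(B)}\le\frac2\alpha .
\]

\begin{lemma}\label{lem:margin}
For every $a\in A$ and $b\in B$, we have $\ip{u}{v_{ab}}\ge2\theta$.
\end{lemma}

\begin{proof}
The inequality $r\ge\gamma s$ is equivalent to $r-s\ge\theta(r+s)$. Applying
this to the clustering condition at $a$ and at $b$, we get
\begin{align*}
\ip{u}{d_a-d_b}
&=[\Delta(a,B)-\Delta(a,A)]+[\Delta(b,A)-\Delta(b,B)]\\
&\ge\theta\,[\Delta(a,A)+\Delta(b,A)]+\theta\,[\Delta(a,B)+\Delta(b,B)]\\
&\ge2\theta\, d(a,b).
\end{align*}
The last step averages $d(a,z)+d(b,z)\ge d(a,b)$ over $z\in A$ and over
$z\in B$.
\end{proof}

The vector $u$ depends on the whole of $A$ and $B$, so we cannot afford to
guess it. The perceptron argument of Block and Novikoff \cite{Block,Novikoff}
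supplies a substitute that we can guess.

\begin{lemma}\label{lem:short}
There is a sum $w$ of at most $T$ vectors $v_{xy}$, repetitions allowed, such
that $\ip{w}{d_a}>\ip{w}{d_b}$ for every $a\in A$ and $b\in B$.
\end{lemma}

\begin{proof}
Start with $w=0$. As long as some $a\in A$ and $b\in B$ satisfy
$\ip{w}{v_{ab}}\le0$, add $v_{ab}$ to $w$. Such a step changes $\|w\|^2$ by
$2\ip{w}{v_{ab}}+\|v_{ab}\|^2\le1$, and by Lemma~\ref{lem:margin} it increases
$\ip uw$ by at least $2\theta$. After $t$ steps, therefore,
\[
2\theta t\le\ip uw\le\|u\|\,\|w\|\le\sqrt{2t/\alpha},
\]
so $t\le T$. When the process stops, $\ip{w}{v_{ab}}>0$ for all $a\in A$ and
$b\in B$, as required.
\end{proof}

\subsection*{Algorithmic Aspects}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\mathcal H$ be the family of all sets
\[
H(w,p)=\{x\in X:\ \ip{w}{d_x}\ge\ip{w}{d_p}\},
\]
where $p\in X$ and $w$ is a sum of at most $T$ vectors $v_{xy}$. There are at
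most $n^{2T+1}$ choices of $(w,p)$, so $\mathcal H$ can be computed in
polynomial time. For every $k\le1/\alpha$ and every choice of sets
$H_{ij}\in\mathcal H$, indexed by distinct $i,j\in\{1,\dots,k\}$, the
algorithm forms the $k$ sets
\begin{equation}\label{eq:cells}
\bigcap_{j\ne i}H_{ij},\qquad i=1,\ldots,k,
\end{equation}
where an empty intersection is $X$. It checks from the definition whether they
constitute an $(\alpha,\gamma)$-clustering, and if so adds this clustering to
its list, omitting duplicates. There are at most
$\alpha^{-1}n^{(2T+1)/\alpha^2}$ trials, and each takes polynomial time.

To see that nothing is missed, let $\{C_1,\ldots,C_k\}$ be any
$(\alpha,\gamma)$-clustering. For $i\ne j$, take $w$ from
Lemma~\ref{lem:short} with $A=C_i$ and $B=C_j$, and let $p$ minimize
$\ip{w}{d_p}$ over $C_i$. Then $H_{ij}=H(w,p)$ contains $C_i$ and is disjoint
from $C_j$. For this choice the $i$-th set in (\ref{eq:cells}) contains $C_i$
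and meets no other part, so it equals $C_i$.
\end{proof}

The proof of the theorem is now complete. We add two comments that bear on
open questions from \cite[Section 4.2]{DLS}. Both are proved in the appendix.
The first question there asks for a better dependence of the running time on
$\alpha$ and $\gamma$. For $\gamma\le 2$, the sample size in \cite{DLS} leads
to an exponent of order $\alpha^{-2}\theta^{-4}\log(1/\alpha)$. The exponent
above is $O(\alpha^{-3}\theta^{-2})$, and a small change improves on both.

\begin{note}\label{note:faster}
If all pairs of clusters are treated together, the running time in
Theorem~\ref{thm:main} becomes $n^{O(\alpha^{-2}\theta^{-2})}$.
\end{note}

The third question there suggests another route to a deterministic algorithm.
Say that nonempty sets $R_i\subseteq C_i$ \emph{represent} a clustering if
each $x\in C_i$ is, on average, at least as close to $R_i$ as to any other
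$R_j$. The question is whether sets of size $O_\gamma(1)$ always suffice. They
do not, so it matters that we describe clusters by the sets $H(w,p)$.

\begin{note}\label{note:reps}
For infinitely many $n$, some $n$-point space has a
$(\frac12,\frac76)$-clustering that can be represented only by sets of size
$\Omega(\log n)$.
\end{note}

\section{Conclusion}\label{sec:conclusion}

\subsection{Relation to other work}

\subsubsection*{Margins and the Perceptron}

The work closest to ours in method is that of Dutta, Vijayaraghavan and Wang
\cite[Section 4]{DVW}. They solve additively stable instances of Euclidean
$2$-means by enumerating the short sums that the perceptron might output, and
they remark that more clusters can be handled pair by pair. Our search follows
the same plan. Their margin comes from Euclidean geometry, after a lifting to
one more dimension at a guessed scale.

The map $x\mapsto d_x$ is the classical Fr\'echet--Kuratowski embedding.
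Balcan and Blum \cite{BB} showed how to read a condition on average
similarities as linear separability, by representing each point through its
similarities to other points. Applying a linear classifier to differences of
pairs is a standard device in learning to rank. What we add to these ideas is
the normalization $v_{xy}$ together with Lemma~\ref{lem:margin}, which gives a
constant margin in every metric space and for every $\gamma>1$.

\subsubsection*{Other Algorithms for Good Clusterings}

Balcan, Blum and Vempala \cite{BBV} use sampling to list approximations to the
clusterings that satisfy an additive analogue of the condition studied here.
Bilu, Daniely, Linial and Saks \cite{BDLS} use sampling, Hoeffding's inequality
and a union bound to solve locally stable instances of dense and metric MAXCUT.
The passage from the ratio $\gamma$ to the relative gap $\theta$ appears in
their paper as well. For $\gamma\ge2+\sqrt3$, Ahmadi et al.\ \cite{Ahmadi} find
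an $(\alpha,\gamma)$-clustering deterministically by a variant of single
linkage, relying on the distance estimates of \cite{DLS}. We know of no earlier
deterministic polynomial-time algorithm that covers all $\gamma>1$.

The paper \cite{DLS} also bounds the number of $(\alpha,\gamma)$-clusterings
independently of $n$, and studies the different notion of a partition into
$(\alpha,\gamma)$-\emph{clusters} when $\alpha$ is part of the input. These
are separate results, which we neither use nor reprove.

\subsection{Future Work and Open Questions}

\begin{enumerate}
\item Lemma~\ref{lem:short} separates two clusters by a sum of
$O(\alpha^{-1}\theta^{-2})$ vectors. How many are needed in the worst case?
\item Since it does not know the clusters, our algorithm tries every possible
update. Is there a rule for choosing among the updates that keeps the
guarantee and is fast enough to use in practice?
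\end{enumerate}

\appendix
\section{Proofs of the two notes}

\begin{proof}[Proof of Note~\ref{note:faster}]
We use the standard multiclass form of the perceptron (see \cite{DH}). Let
$\{C_1,\ldots,C_k\}$ be an $(\alpha,\gamma)$-clustering and put
$u_l=\mathbf 1_{C_l}/P(C_l)$, so that
$\sum_l\|u_l\|^2\le k/\alpha\le\alpha^{-2}$. Start with $w_1=\dots=w_k=0$. As
long as there are $i\ne j$, $a\in C_i$ and $b\in C_j$ with
$\ip{w_j-w_i}{v_{ab}}\le0$, add $v_{ab}$ to $w_j$ and subtract it from $w_i$.
Such a step changes $\sum_l\|w_l\|^2$ by
$2\ip{w_j-w_i}{v_{ab}}+2\|v_{ab}\|^2\le2$. By Lemma~\ref{lem:margin} it
increases $\sum_l\ip{u_l}{w_l}$ by $\ip{u_j-u_i}{v_{ab}}\ge2\theta$. After $t$
steps Cauchy--Schwarz gives $2\theta t\le\sqrt{2t}/\alpha$, so
$t\le1/(2\alpha^2\theta^2)$.

When the process stops, let $p_{ij}$ minimize $\ip{w_j-w_i}{d_p}$ over
$p\in C_i$. The set $H_{ij}=H(w_j-w_i,p_{ij})$ contains $C_i$ and is disjoint
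from $C_j$, so (\ref{eq:cells}) recovers the clustering. It therefore suffices
to enumerate $k\le\min(n,1/\alpha)$, a sequence of at most
$1/(2\alpha^2\theta^2)$ quadruples $(i,j,a,b)$, and fewer than $\alpha^{-2}$
points $p_{ij}$. There are $n^{O(\alpha^{-2}\theta^{-2})}$ possibilities.
\end{proof}

\begin{proof}[Proof of Note~\ref{note:reps}]
Let $m\ge4$ be even, let $A$ and $B$ be disjoint copies of
$\mathbb F_2^m\setminus\{0\}$, and give $X=A\cup B$ the uniform distribution.
Two distinct points $x,y$ of the same copy are at distance $4$ if $x\cdot y=1$
and at distance $8$ if $x\cdot y=0$. Points of different copies are at
distance $7$. All nonzero distances lie in $[4,8]$, so this is a metric. Each
point is orthogonal to fewer than half of the points of its own copy, so its
average distance to that copy is less than $6$. Hence $\{A,B\}$ is a
$(\frac12,\frac76)$-clustering.

Let $R\subseteq A$ with $1\le|R|\le m/2$. At least $2^{m/2}-1>m/2$ points of
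$A$ are orthogonal to all of $R$, so one of them lies outside $R$. This point
is at distance $8$ from every point of $R$, and at distance $7$ from every
point of $B$. Thus a set that represents $A$ must have more than
$m/2=\Omega(\log n)$ points, and the same holds for $B$.
\end{proof}

\end{document}
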